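# Energy Beamforming for Wirelessly Powered Federated Edge Learning: The Optimal Number of Beams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *wirelessly powered federated edge learning* (WP-FEEL), a server with $L$ antennas supplies the energy with which $K$ devices compute and upload gradients. Zeng, Du and Huang give each device its own energy beam and optimize the beam powers. We ask what the server should radiate if it may choose any transmit covariance, and how many beams that takes. Under Rayleigh fading with many more devices than antennas, we show that the covariance minimizing the gradient error is asymptotically a water-filling over the spectrum of one channel matrix, and we find its rank with the exact constant. For identical devices with negligible upload energy, the optimal number of beams is asymptotic to $1.108\,K^{3/10}L^{1/10}$ whenever $L^{1+\tau}\le K\ll L^3$ with $\tau>0$ fixed. The covariance becomes full rank at the sharp threshold $K=\frac94L^3$. For $K\ge L^{11/7+\tau}$, both laws extend to heterogeneous devices. When $K$ and $L$ are comparable, we determine the achievable beamforming gains and the optimal gradient error. At $K=L$, the optimum needs half the power of the best design with dedicated beams.

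## I. Introduction

*Federated edge learning* trains a shared model on data that stay at edge devices, and the devices pay for the training in energy. Zeng, Du and Huang [1] proposed to supply this energy by *wireless power transfer* (WPT). Their analysis rests on a cube-root law: since processor power is cubic in clock speed, the variance of a local gradient estimate decays as the $-1/3$ power of the computation energy. When the server is the power source, they aim one beam at each device and credit the device with the energy of that beam alone. However, every device harvests from every beam, and a beam need not be aimed at any device. Which transmit covariance is best for learning, and how many beams does it contain?

Two lines of earlier work bear on this question. The first concerns beamforming. One beam maximizes the total harvested energy [2]. Dedicated beams are asymptotically optimal for a fixed number of users and a growing array [3], and they have been compared with zero-forcing for federated learning [4]. In multicasting, the max-min gain is known to be of constant order when $K/L$ is fixed [5]. Semidefinite rank reduction [6] guarantees an optimum with at most $\sqrt{K+1}$ beams, but says nothing about the typical number.

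The second line concerns random semidefinite programs with diagonal constraints, such as the Max-Cut relaxation. Hastings [7] and Aspelmeier and Moore [8] predicted rank $N^{2/5}$ in dimension $N$; see also [9]. This was recently proved for Gaussian objectives, including a covariance example [10]. We borrow from [7], [8] the idea that the rank $r$ balances a fluctuation cost of order $1/r$ against the depth of the $r$-th eigenvalue. Thresholded semicircle spectra also occur in quantum state estimation [11], [12].

The learning problem has no diagonal constraints. Unequal harvests are allowed at a price set by the curvature of the cube-root law, and $K$ and $L$ grow at different rates. This leads to different exponents and to a transition to full rank. The main obstacle is that, for $K<L^2$, the covariance has more free parameters than there are devices. Our results are as follows.

1. **Reduction to a Quadratic Problem:** Near its minimum, the gradient error is a linear function of the covariance plus a multiple of its squared Frobenius norm. The proof uses a triangular change of variables under which the required number of devices is only slightly larger than $L$.

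2. **Optimal Number of Beams:** The rank of every optimum is given by an explicit function of $K/L^3$, multiplied by $L$. All antenna dimensions come into use at $K\asymp L^3$, well beyond the point $K\asymp L^2$ at which the bound of [6] becomes vacuous. We also find the loss caused by a limited number of beams.

3. **Optimal Learning-WPT Tradeoff:** We obtain the minimum gradient error both for $K\gg L$ and for $K\asymp L$. In the latter case, the achievable gains are bounded by the surface $\sum_k(\sqrt{g_k}-1)^2=L$.

Section II formulates the problem and Section III gives the reduction. Section IV contains the main theorems, and Section V treats $K\asymp L$. Sections VI and VII give examples and conclusions. Longer proofs are in the Appendix.

## II. Mathematical Models

We consider one round of the server-WPT system of [1], in which all $K$ devices participate and the server knows the channels.

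### A. Server-WPT Model

The WPT channels $h_k\sim\mathcal{CN}(0,I_L)$ are independent, and $H$ is the $K\times L$ matrix with rows $h_k^{\mathsf H}$. The energy signal has covariance $PX$, where $P$ is the total power and

$$X\in\mathcal X=\{X\succeq0:\operatorname{tr}X=1\}.$$

The *number of beams* is $\operatorname{rank}X$. It is the least number of beams, simultaneous or time-shared, that produce $X$. Device $k$, at distance $r_k$, harvests

$$E_k=\rho r_k^{-\alpha}PT^{\rm cmp}g_k(X),\qquad g_k(X)=h_k^{\mathsf H}Xh_k .$$

Here $\rho$ is the conversion efficiency, $\alpha$ the path-loss exponent and $T^{\rm cmp}$ the computation time. We call $g_k$ the *gain* of device $k$.

### B. Local-Computation Model

Device $k$ reserves energy $E_k^{\rm cmm}$ for uploading. By [1, Lemma 4], its optimal mini-batch size is

$$b_k=\frac1W\left(\frac{(E_k-E_k^{\rm cmm})(T^{\rm cmp})^2}{C_k}\right)^{1/3},$$

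where $W$ is the per-sample workload and $C_k$ the processor coefficient. The local gradient estimates are independent and unbiased, with variances $\sigma_k^2/b_k$. Given the channels, the mean-square error of their average, called the *global gradient deviation*, is

$$G_{\rm gl}=\frac{W}{KT^{\rm cmp}(\rho P)^{1/3}}\,J(X),\qquad J(X)=\frac1K\sum_{k=1}^K\psi_k(g_k(X)).\tag{1}$$

In (1), $\psi_k(g)=w_k(g-c_k)^{-1/3}$ for $g>c_k$ and $\psi_k(g)=\infty$ otherwise, with

$$w_k=\sigma_k^2C_k^{1/3}r_k^{\alpha/3},\qquad c_k=\frac{r_k^\alpha E_k^{\rm cmm}}{\rho PT^{\rm cmp}}.$$

WPT enters the convergence bound of [1, Proposition 1] only through $G_{\rm gl}$. We therefore study

$$\textbf{(P1)}\qquad J^\star=\min_{X\in\mathcal X}J(X).$$

### C. Large-System Model

Locations and uplink channels are independent of $H$. We condition on them, so that $w_k$ and $c_k$ are deterministic. Fix a small constant $\tau>0$.

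**Assumption 1** (Devices). We have $0<w_k\le1/\tau$, $\frac1K\sum_kw_k\ge\tau$ and $0\le c_k\le1-\tau$.

The last condition says that a unit gain pays for the upload with some margin.

**Assumption 2** (Many Devices). We have $L\to\infty$, $K\le L^{1/\tau}$, and one of the following.

- *Case A:* $K\ge L^{11/7+\tau}$.
- *Case B:* $K\ge L^{1+\tau}$, and $(w_k,c_k)$ does not depend on $k$.

Both assumptions are in force in Sections III and IV. "With high probability" (w.h.p.) means with probability tending to one. Positive constants $c,C$ depend only on $\tau$, and $o(\cdot)$ terms are uniform in matrices and indices. We write $\|\cdot\|$ for the operator norm and put $\ell=\ln K$ and $\beta=L/K$.

## III. Gradient Deviation and the Channel Spectrum

### A. Water-Filling over the Channel Spectrum

Let $a_k=-\psi_k'(1)$ and $u_k=\psi_k''(1)$. Let $\bar a$ and $u$ be their averages over $k$, and let $a$ be the root mean square of the $a_k$. All three are of order one. Define

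$$M=\frac1K\sum_ka_kh_kh_k^{\mathsf H},\qquad D=\lambda_1I-M,$$

where $\lambda_1$ is the largest eigenvalue of $M$. The eigenvalues of $D$ are $0=d_1\le\dots\le d_L$. We shall approximate $J$, up to an additive constant, by

$$\Phi(X)=\operatorname{tr}(XD)+\frac u2\|X\|_F^2 .$$

Its minimizer on $\mathcal X$ is the *water-filling covariance* $\hat X=(\mu I-D)_+/u$, with $\mu$ chosen to make the trace one. Indeed, $D+u\hat X=\mu I+(D-\mu I)_+$, so that

$$\Phi(X)-\Phi(\hat X)=\operatorname{tr}\big(X(D-\mu I)_+\big)+\frac u2\|X-\hat X\|_F^2.\tag{2}$$

Let $f(x)=\frac1{2\pi}\sqrt{(4-x^2)_+}$ be the semicircle density, and define $q_i\in[-2,2]$ by $\int_{q_i}^2f=i/L$. Set

$$\varsigma=a\sqrt{\frac LK},\qquad\theta=\frac ua\sqrt{\frac K{L^3}}=\frac{u}{L\varsigma}.$$

Define $x_0<2$ and $n$ by

$$\int(x-x_0)_+f(x)\,dx=\theta,\qquad n=L\int_{x>x_0}f(x)\,dx.\tag{3}$$

If $\theta\ge2$, then $x_0=-\theta$ and $n=L$. As $\theta\to0$, the expansion $f(2-y)\sim\sqrt y/\pi$ gives

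$$2-x_0\sim\Big(\frac{15\pi\theta}4\Big)^{2/5},\qquad n\sim\frac{2L}{3\pi}\Big(\frac{15\pi\theta}4\Big)^{3/5}.\tag{4}$$

In all cases, $n\asymp\min\{L,K^{3/10}L^{1/10}\}$.

**Lemma 1** (Channel Spectrum). W.h.p., $\lambda_1=\bar a+(2+o(1))\varsigma$ and

$$d_i=\varsigma\Big[(1+o(1))(2-q_i)+o\big((n/L)^{2/3}\big)\Big],\qquad1\le i\le L.\tag{5}$$

Consequently:

1. $\mu=(1+o(1))\varsigma(2-x_0)\asymp1/n$.
2. For each fixed $\epsilon>0$ there is $c_\epsilon>0$ such that $d_i\le(1-c_\epsilon)\mu$ for $i\le(1-\epsilon)n$, and $d_i\ge(1+c_\epsilon)\mu$ for $i\ge(1+\epsilon)n$.
3. $i/K\le C\sqrt\beta\,(d_i+1/n)$ for all $i$.

*Proof:* See Appendix A.

In particular, $\|\hat X\|$, $\|\hat X\|_F^2$ and $\Phi(\hat X)$ are all of order $1/n$.

### B. Fluctuations of the Harvested Energy

The optimal covariance depends on the channels, so we need estimates that hold for all covariances at once. Let $\gamma_1,\dots,\gamma_K$ be independent $\mathcal{CN}(0,I_L)$ vectors. For $Y\succeq0$, define

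$$\Delta_k(Y)=\sqrt{\gamma_k^{\mathsf H}Y\gamma_k}-\sqrt{\operatorname{tr}Y},\qquad\omega(Y)^2=\sum_{i=1}^L\frac iK\,Y_{ii}.$$

Let $m$ be deterministic with $\ell^5\le m\le n$, and put $\eta=\ell^2/\sqrt m=o(1)$. For deterministic $Y$, let $V(Y)=\mathbb E\min\{\Delta_1(Y)^2,\eta^2\}$.

**Lemma 2** (Uniform Fluctuations). W.h.p., every $Y\succeq0$ with $\frac12\le\operatorname{tr}Y\le2$ satisfies

$$\Big|\frac1K\sum_ku_k\min\{\Delta_k(Y)^2,\eta^2\}-uV(Y)\Big|\le\ell^2\eta\,\omega(Y),\tag{6}$$

$$\Big|\Big(\frac1K\sum_k\gamma_k^{\mathsf H}Y\gamma_k\Big)^{1/2}-\sqrt{\operatorname{tr}Y}\Big|\le\ell\,\omega(Y).\tag{7}$$

If in addition $\|Y\|\le2\ell/m$, then

$$\frac1K\sum_k\Delta_k(Y)^2\,\mathbf 1\{|\Delta_k(Y)|>\eta/2\}\le C\ell^2\omega(Y)^2.\tag{8}$$

*Proof:* See Appendix B.

The next lemma makes $\omega$ small for covariances concentrated on the leading eigenvectors of $M$. Define the reference gain $\bar g=1$ in Case A and $\bar g=\lambda_1/a=1+o(1)$ in Case B.

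**Lemma 3** (Change of Variables). On an enlarged probability space there are vectors $\gamma_k$ as above and a random matrix $Q$ with the following properties w.h.p. The singular values of $Q$ are $1+o(1)$. For every $X\in\mathcal X$, the matrix $Y=QXQ^{\mathsf H}$ satisfies $g_k(X)=\gamma_k^{\mathsf H}Y\gamma_k$ and

$$\omega(Y)^2+\big(\sqrt{\operatorname{tr}Y}-\sqrt{\bar g}\big)^2\le L^{-c}\big(\operatorname{tr}(XD)+1/n\big).\tag{9}$$

*Proof:* See Appendix C.

### C. Quadratic Approximation of the Gradient Deviation

We temporarily remove the singularity of $\psi_k$. Let $\tilde\psi_k$ equal $\psi_k$ on $[1-\tau/2,\infty)$ and continue along the tangent line to the left. Let $\tilde J\le J$ be the resulting objective, and define

$$B_k(g)=\tilde\psi_k(g)-\psi_k(\bar g)-\psi_k'(\bar g)(g-\bar g)\ge0.$$

In both cases $\psi_k'(\bar g)=-\nu a_k$, where $\nu=1+o(1)$ does not depend on $k$. Hence

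$$\tilde J(X)=J_0+\mathcal E(X),\qquad\mathcal E(X)=\nu\operatorname{tr}(XD)+\frac1K\sum_kB_k(g_k(X)).\tag{10}$$

By Lemma 1, the constant is

$$J_0=\frac1K\sum_k\psi_k(\bar g)-\nu(\lambda_1-\bar a\bar g)=\frac1K\sum_k\psi_k(1)-(2+o(1))\varsigma.\tag{11}$$

**Proposition 1** (Quadratic Approximation). Write $\kappa=\operatorname{tr}(XD)+1/m$. W.h.p., every $X\in\mathcal X$ satisfies

$$\mathcal E(X)\ge\operatorname{tr}(XD)+(1-o(1))\frac u2\min\Big\{\|X\|_F^2,\frac\ell m\Big\}-o(\kappa).\tag{12}$$

If $\|X\|\le\ell/m$, then also

$$\mathcal E(X)\le(1+o(1))\Phi(X)+o(\kappa),\qquad\frac1K\sum_kg_k(X)\mathbf 1\{g_k(X)>2\}=o(\kappa).\tag{13}$$

*Proof:* See Appendix D.

## IV. Optimal Energy Beamforming for Many Devices

### A. Optimal Number of Beams

Closeness to $\hat X$ in norm does not bound the rank from above, since an optimum could contain many weak beams. The following theorem shows that it does not.

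**Theorem 1** (Optimal Covariance). W.h.p., $J^\star$ is finite and every minimizer $X^\star$ of (P1) satisfies

$$\|X^\star-\hat X\|_F=o(\|\hat X\|_F),\qquad\operatorname{rank}X^\star=(1+o(1))\,n,$$

with $n$ given by (3). Moreover,

$$J^\star=\frac1K\sum_k\psi_k(1)-\frac{\varsigma}{2\theta}\int_{x>x_0}(x^2-x_0^2)f(x)\,dx+o\Big(\varsigma+\frac1L\Big).\tag{14}$$

*Proof:* See Appendix E.

**Theorem 2** (Full-Rank Transition). Fix $\epsilon>0$. If $\theta\le2-\epsilon$, then w.h.p. every minimizer has rank at most $(1-c_\epsilon)L$ for some $c_\epsilon>0$. If $\theta\ge2+\epsilon$, then w.h.p. the minimizer is unique and has rank exactly $L$.

*Proof:* See Appendix F.

At large transferred power, $\max_kc_k\to0$, so that $a_k\sim w_k/3$ and $u_k\sim4w_k/9$. Substitution in (4) gives the following.

**Corollary 1** (Scaling Law). Suppose $\max_kc_k\to0$, and let $K_{\rm eff}=(\sum_kw_k)^2/\sum_kw_k^2$. If $K=o(L^3)$, then w.h.p.

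$$\operatorname{rank}X^\star=(1+o(1))\,\frac{2(5\pi)^{3/5}}{3\pi}\,K_{\rm eff}^{3/10}L^{1/10},\qquad\frac{2(5\pi)^{3/5}}{3\pi}\approx1.108.$$

The transition to full rank occurs at $K_{\rm eff}=(\frac94+o(1))L^3$.

The system parameters act as follows.

- (Number of devices). The gain available from steering is of order $\sqrt{L/K}$. As $K$ grows, steering becomes less valuable than smoothing the fading, and the power spreads over more beams.
- (Local computation). The threshold constant is $\frac94=\big(2/(1+\frac13)\big)^2$, where $\frac13$ is the exponent of the cube-root law.
- (Geometry). Suppose that devices are uniform in a disc, as in [1], and otherwise identical. Then $w_k\propto r_k^{\alpha/3}$ and $K_{\rm eff}\sim K(1+\alpha/3)/(1+\alpha/6)^2$.

### B. Learning-WPT Tradeoff with Few Beams

Equations (1) and (14) give the optimal tradeoff between gradient deviation and power. Hardware may restrict the server to $r$ beams. Let $J_r^\star$ be the value of (P1) under this restriction.

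**Corollary 2** (Limited Number of Beams). If $\ell^5\le r=o(n)$, then w.h.p.

$$J_r^\star-J^\star=(1+o(1))\frac u{2r}.$$

*Proof:* See Appendix G.

For example, take $w_k=1$, $c_k=0$ and $K=o(L^3)$. Then

$$J_r^\star=1-\Big(\frac23+o(1)\Big)\sqrt{\frac LK}+\frac{2+o(1)}{9r},$$

whereas isotropic radiation gives $J(I/L)=1+O(1/L)$. Thus a server with perfect channel knowledge and at most $(\frac13-\epsilon)\sqrt{K/L}$ beams does worse than one that radiates isotropically.

## V. Extension to Comparable Numbers of Devices and Antennas

In this section, Assumption 2 is replaced by $\tau\le L/K\le1/\tau$ and $K\to\infty$. Beamforming now changes the gains by amounts of order one.

### A. Achievable Gains

**Proposition 2** (Gain Region). Let $s_k\in[1+\tau,1/\tau]$ be deterministic with $\sum_k(s_k-1)^2=L$, and put $t_k=1-1/s_k$. For each fixed $\epsilon>0$, the following hold w.h.p.

1. Some $X\in\mathcal X$ has $g_k(X)\ge(1-\epsilon)s_k^2$ for all $k$.
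2. Every $X\in\mathcal X$ has $\sum_kt_kg_k(X)\le(1+\epsilon)\sum_kt_ks_k^2$.

*Proof:* See Appendix H.

Thus a device assigned a share $p_k$ of the array, with $\sum_kp_k=1$, can receive the gain $(1+\sqrt{Lp_k})^2$. The accounting of [1] gives it $Lp_k$.

### B. Optimal Learning-WPT Tradeoff

**Theorem 3** (Tradeoff for Comparable Dimensions). Let Assumption 1 hold with $w_k\ge\tau$ for all $k$. Let $s_k>1$ and $\lambda>0$ solve

$$\frac{w_k}3(s_k^2-c_k)^{-4/3}=\lambda\Big(1-\frac1{s_k}\Big),\qquad\sum_k(s_k-1)^2=L.$$

Then w.h.p. $J^\star=\frac1K\sum_kw_k(s_k^2-c_k)^{-1/3}+o(1)$.

*Proof:* For each $\lambda$, the first equation has a unique root $s_k>1$. The root decreases continuously in $\lambda$, with limits $\infty$ and $1$ attained uniformly in $k$. Hence the system has a unique solution, with $\lambda\asymp1$ and $s_k\in[1+c,C]$. Apply Proposition 2, with a smaller $\tau$ if necessary. Part 1 gives the upper bound. Part 2 and the tangent inequality $\psi_k(g)\ge\psi_k(s_k^2)-\lambda t_k(g-s_k^2)$ give the lower bound. ∎

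For identical devices, the optimal gain is $(1+\sqrt{L/K})^2$. By comparison, each dedicated beam $h_j/\|h_j\|$ produces a total gain of $(1+o(1))(K+L)$ over all devices. By Jensen's inequality, no power allocation among these beams improves on the common gain $1+L/K$. The ratio of the two gains reaches $2$ at $K=L$.

## VI. Numerical Examples

These figures evaluate the asymptotic formulas for identical devices with $c_k=0$. They are not simulations, and finite-size corrections are omitted.

For the dimensions used in [1], namely $L=64$ and $K=30$, the optimal gain is $6.05$. Dedicated beams give $3.13$ when all harvested energy is counted, which is $2.9$ dB less, and $2.13$ under the accounting of [1].

For $L=64$ and $K=1000$, the optimum uses about $13$ beams, while rank reduction guarantees $31$. For $L=8$, the full-rank threshold is $K=1152$.

## VII. Concluding Remarks

The cube-root law makes learning sensitive to uneven harvests, and this sensitivity determines the number of energy beams. We have found that number, the point at which it reaches the array size, and the resulting gradient deviation. The results assume linear harvesting, independent Rayleigh fading and full participation. We have not determined the rank for $K\asymp L$, or for heterogeneous devices with $K\le L^{11/7}$. Joint beamforming and channel-dependent scheduling is a non-convex problem that also remains open.

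## Appendix

Standard concentration, symmetrization and net arguments are used as in [13].

### A. Proof of Lemma 1

*Equal weights.* We use eigenvalue rigidity [14, Theorem 2.10]. If $2L\le K\le L^C$ and $\epsilon>0$ is fixed, then w.h.p. each eigenvalue of $(H^{\mathsf H}H-(K+L)I)/\sqrt{KL}$ lies within $L^{-2/3+\epsilon}$ of the corresponding quantile of the density $f(x)/(1+\beta+\sqrt\beta x)$.

This density is $(1+o(1))f$ uniformly, and $2-q_i\asymp(i/L)^{2/3}$. Its quantiles therefore lie at distance $(1+o(1))(2-q_i)$ from $2$. Since $(n/L)^{2/3}\ge cL^{-2/5}$, we obtain (5) and the formula for $\lambda_1$.

*Case A.* Let $A=\operatorname{diag}(a_k)$, and let $H_{<j}$ consist of the first $j-1$ columns of $H$. Conditioning on these columns gives

$$(KM_{ij})_{i<j}=(H_{<j}^{\mathsf H}A^2H_{<j})^{1/2}z_j=(a\sqrt K\,I+F_j)z_j,$$

where $z_j$ is standard Gaussian and independent of $H_{<j}$, and $F_j$ depends only on $H_{<j}$. W.h.p. $\|H^{\mathsf H}A^2H-a^2KI\|\le C\sqrt{KL}$, and then $\|F_j\|\le C\sqrt L$ for all $j$. Replace $F_j$ by zero whenever its bound fails.

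Let $F$ be the strictly upper triangular matrix with columns $F_jz_j$. For fixed unit vectors $x,y$, the quantity $x^{\mathsf H}Fy$ is a sum of conditionally Gaussian martingale increments with total variance at most $CL$. A union bound over nets gives $\|F\|\le CL$ w.h.p. Also $\max_j|M_{jj}-\bar a|\le C\sqrt{\ell/K}$ w.h.p. Consequently,

$$\big\|\varsigma^{-1}(M-\bar aI)-Z/\sqrt L\big\|\le C\big(\sqrt\beta+\sqrt{\ell/L}\big),$$

where $Z$ is the Hermitian matrix with zero diagonal and upper columns $z_j$. In Case A, the right side is $o((n/L)^{2/3})$. The law of $Z$ does not depend on the weights, so Weyl's inequality transfers the result from equal weights to general weights.

*Consequences.* The water level solves $\frac1L\sum_i(\mu/\varsigma-d_i/\varsigma)_+=\theta$. The function $y\mapsto\int(y-2+x)_+f(x)\,dx$ is convex, vanishes at zero and equals $\theta$ at $y=2-x_0$. Its Riemann sum over the $q_i$ has error at most $y/L$, which is $O(\theta/n)$ for $y\asymp2-x_0$. Together with (5), this gives $\mu=(1+o(1))\varsigma(2-x_0)$. The order $1/n$ follows from (3) and (4).

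Multiplying $i$ by $1+\epsilon$ multiplies $2-q_i$ by a factor bounded away from one. This proves part 2. Finally,

$$i/K\le\beta(i/L)^{2/3}\le C\sqrt\beta\,\varsigma(2-q_i)\le C\sqrt\beta\,(d_i+1/n).\qquad∎$$

### B. Proof of Lemma 2

Write $|z|_\omega^2=\sum_i(i/K)|z_i|^2$. For a standard Gaussian vector $\gamma$,

$$\mathbb E\sup_{|z|_\omega\le1}|\gamma^{\mathsf H}z|\le\Big(\sum_iK/i\Big)^{1/2}\le C\sqrt{K\ell}.\tag{15}$$

Since $1/(2K)\le\omega(Y)^2\le2$, it suffices to treat the classes $\{\omega(Y)\le R\}$ for $O(\ell)$ dyadic values of $R$.

*Proof of (6).* Let $\varepsilon_k$ be independent random signs. The contraction principle [15, Theorem 4.12] states that applying 1-Lipschitz maps that vanish at zero to the coordinates increases $\mathbb E\sup_t|\sum_k\varepsilon_kt_k|$ by at most a factor of two. The maps $x\mapsto u_k\min\{x^2,\eta^2\}$ are $C\eta$-Lipschitz. After symmetrization, the expected supremum of the left side of (6) is thus at most

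$$\frac{C\eta}K\,\mathbb E\sup_{\omega(Y)\le R}\Big|\sum_k\varepsilon_k\Delta_k(Y)\Big|.$$

For $z\sim\mathcal{CN}(0,Y)$, we have $\sqrt{\gamma^{\mathsf H}Y\gamma}=\sqrt\pi\,\mathbb E_z|\operatorname{Re}\gamma^{\mathsf H}z|$ and $\mathbb E_z|z|_\omega\le R$. Also $\operatorname{tr}Y\le KR^2$. Hence

$$\sup_{\omega(Y)\le R}\Big|\sum_k\varepsilon_k\Delta_k(Y)\Big|\le\sqrt\pi R\sup_{|z|_\omega\le1}\Big|\sum_k\varepsilon_k|\operatorname{Re}\gamma_k^{\mathsf H}z|\Big|+R\sqrt K\Big|\sum_k\varepsilon_k\Big|.$$

A second contraction and (15) bound the expectation by $CRK\sqrt\ell$. The expected supremum in (6) is therefore at most $C\eta R\sqrt\ell$. Markov's inequality, summed over the dyadic values, proves (6) with failure probability $O(\ell^{-1/2})$.

*Proof of (7).* For a set $S$ of $s$ indices, let $\Gamma_S$ have rows $\gamma_k^{\mathsf H}$, $k\in S$, and put

$$Z_S=\sup_{|z|_\omega\le1}\big|\|\Gamma_Sz\|-\sqrt s\|z\|\big|.$$

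For real standard Gaussian matrices, the matrix deviation inequality [13, Theorem 9.1.1] bounds the expectation of such a supremum over a set $T$ by $C\,\mathbb E\sup_{z\in T}|\langle\gamma,z\rangle|$. Apply it to the real and imaginary parts of $\Gamma_Sz$. By (15), $\mathbb EZ_S\le C\sqrt{K\ell}$.

Write $Y=UU^{\mathsf H}$. The triangle inequality over the columns of $U$ gives

$$\big|\|\Gamma_SU\|_F-\sqrt{s\operatorname{tr}Y}\big|\le Z_S\,\omega(Y).\tag{16}$$

Taking $s=K$ and using Markov's inequality proves (7).

*Proof of (8).* The supremum of the left side of (16) over $\omega(Y)\le R$ and $\|Y\|\le2\ell/m$ is $\sqrt{2\ell/m}$-Lipschitz in $\Gamma_S$. By Gaussian concentration, it exceeds $CR\sqrt{K\ell}+3\ell\sqrt{s/m}$ with probability at most $K^{-4s}$. A union bound covers all $S$ and all dyadic $R$. Note that $3\ell/\sqrt m\le\eta/4$ for large $K$.

Suppose that the $s$-th largest $\Delta_k(Y)$ equals $x>\eta/2$, and let $S$ index the $s$ largest values. The left side of (16) is then at least $x\sqrt s$. Hence $x^2\le CK\ell\,\omega(Y)^2/s$. The negative values are treated in the same way. Summing over $s$ proves (8). ∎

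### C. Proof of Lemma 3

In Case A, take $\gamma_k=h_k$ and $Q=I$. Then $\operatorname{tr}Y=\bar g$ and $\omega(Y)^2\le L/K$. The claim follows from $nL/K\le CL^{11/10}K^{-7/10}\le L^{-c}$.

In Case B, write the thin singular value decomposition as $H=U\Sigma O^{\mathsf H}$, with decreasing singular values and with $O$ chosen as a function of $H^{\mathsf H}H$. Then $U$ is uniformly distributed among $K\times L$ matrices with orthonormal columns. Let $T$ be the upper triangular QR factor of an independent $K\times L$ standard Gaussian matrix. The product $\Gamma=UT$ is standard Gaussian. Let $\gamma_k^{\mathsf H}$ be its rows, and set

$$N=T^{-1}\Sigma,\qquad Q=NO^{\mathsf H}.$$

Then $H=\Gamma Q$, and w.h.p. the singular values of $N$ are $1+O(\sqrt\beta)$.

Since $N$ is upper triangular, the coordinates $i\ge j$ of $Nz$ depend only on the coordinates $i\ge j$ of $z$. Therefore

$$\sum_ii\,|(Nz)_i|^2=\sum_j\sum_{i\ge j}|(Nz)_i|^2\le\|N\|^2\sum_ii\,|z_i|^2.$$

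The columns of $O$ are the eigenvectors of $D$ in order. Part 3 of Lemma 1 now gives

$$\omega(Y)^2\le\|N\|^2\sum_i\frac iK(O^{\mathsf H}XO)_{ii}\le C\sqrt\beta\,\big(\operatorname{tr}(XD)+1/n\big).$$

Finally, $\frac1K\sum_kg_k(X)=\bar g-\operatorname{tr}(XD)/a$. By (7),

$$\big|\sqrt{\operatorname{tr}Y}-\sqrt{\bar g}\big|\le\ell\,\omega(Y)+C\operatorname{tr}(XD).$$

Since $\operatorname{tr}(XD)\le d_L\le C\sqrt\beta$ and $\beta\le L^{-\tau}$, (9) follows. ∎

### D. Proof of Proposition 1

Let $Y=QXQ^{\mathsf H}$, so that $\operatorname{tr}Y=1+o(1)$ and $\|Y\|_F=(1+o(1))\|X\|_F$. Put

$$x_k=\sqrt{g_k(X)}-\sqrt{\bar g}=\Delta_k(Y)+e,\qquad e=\sqrt{\operatorname{tr}Y}-\sqrt{\bar g}.$$

By (9) and $\eta\le\ell^2\sqrt\kappa$, each of $\ell^2\eta\,\omega(Y)$, $\ell^2\omega(Y)^2$, $\eta|e|$ and $e^2$ is $o(\kappa)$.

As a function of $x=\sqrt g-\sqrt{\bar g}$, the remainder $B_k$ increases with $|x|$ on either side of zero. It equals $(2+o(1))u_kx^2$ for $|x|\le\eta$ and is at most $Cx^2$ for all $g\ge0$. Thus $B_k(g_k)$ is at least $(2-o(1))u_k\min\{x_k^2,\eta^2\}$ and at most

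$$(2+o(1))u_k\min\{x_k^2,\eta^2\}+Cx_k^2\mathbf 1\{|x_k|>\eta\}.$$

Replacing $x_k$ by $\Delta_k$ changes the truncated square by at most $2\eta|e|$. By (6),

$$\frac1K\sum_ku_k\min\{x_k^2,\eta^2\}=uV(Y)+o(\kappa).$$

To evaluate $V$, fix $Y$ and let $\xi=\gamma^{\mathsf H}Y\gamma-\operatorname{tr}Y$ for a fresh Gaussian vector $\gamma$. Then

$$V(Y)=\big(\tfrac14+o(1)\big)\mathbb E\min\{\xi^2,4\eta^2\},\qquad\mathbb E\xi^2=\|Y\|_F^2,\qquad\mathbb E\xi^4\le9\|Y\|_F^4.$$

This gives $V(Y)\le(\frac14+o(1))\|Y\|_F^2$. For a lower bound, scale $\xi$ down to a variable $\xi'$ of variance $v=\min\{\|Y\|_F^2,\ell/m\}=o(\eta^2)$. Since $\min\{\xi^2,4\eta^2\}\ge\xi'^2-\xi'^4/(4\eta^2)$, we get $V(Y)\ge(\frac14-o(1))v$. Substitution in (10) proves (12).

If $\|X\|\le\ell/m$, then (8) applies. We have

$$x_k^2\mathbf 1\{|x_k|>\eta\}\le4\Delta_k^2\mathbf 1\{|\Delta_k|>\eta/2\}+4e^2,$$

so the left side has average $o(\kappa)$. This proves both parts of (13), because $g_k>2$ implies $|x_k|>\eta$ and $g_k\le Cx_k^2$. ∎

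### E. Proof of Theorem 1

Use Proposition 1 with $m=n$. By (12),

$$\mathcal E(X)=O(1/n)\quad\Longrightarrow\quad\mathcal E(X)\ge\Phi(X)-o(1/n).\tag{17}$$

Let $X^\star$ be any minimizer of $\tilde J$.

*1) Near-minimizers.* By (13), $\mathcal E(\hat X)\le\Phi(\hat X)+o(1/n)$. Combine this with (17) and (2). Every $X$ with $\tilde J(X)\le\tilde J(X^\star)+C/K$ then satisfies

$$\mathcal E(X)=\Phi(\hat X)+o(1/n),\qquad\|X-\hat X\|_F^2=o(1/n).\tag{18}$$

*2) Restoring the singularity.* Let $X^{(k)}$ minimize $\sum_{j\ne k}\tilde\psi_j(g_j(X))$, chosen measurably as a function of the other channels. Since $0\le\tilde\psi_k\le C$ on $[0,\infty)$, (18) applies to every $X^{(k)}$. Hence $\|X^{(k)}\|_F^2\le C/n$.

The matrix $X^{(k)}$ is independent of $h_k$. On the event that its norm bound holds, Bernstein's inequality gives $g_k(X^{(k)})\ge1-\tau/4$ except with probability $e^{-c\sqrt n}$. W.h.p. this holds for all $k$.

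Adding the optimality inequalities for $X^\star$ and $X^{(k)}$ gives $\tilde\psi_k(g_k(X^\star))\le\tilde\psi_k(g_k(X^{(k)}))$. Since $\tilde\psi_k$ is strictly decreasing,

$$g_k(X^\star)\ge1-\tau/4\quad\text{for all }k.\tag{19}$$

So $J=\tilde J$ at every minimizer of $\tilde J$. As $\tilde J\le J$, the two problems have the same minimizers and the same value.

*3) The value.* By Lemma 1,

$$\Phi(\hat X)=\frac1{2u}\sum_{d_i<\mu}(\mu^2-d_i^2)=2\varsigma-\frac\varsigma{2\theta}\int_{x>x_0}(x^2-x_0^2)f(x)\,dx+o(1/n).$$

Now (14) follows from (11), (18) and $1/n\le C(\varsigma+1/L)$.

*4) Lower bound on the rank.* Fix $\epsilon>0$. By Lemma 1, $\hat X$ has at least $\lfloor(1-\epsilon)n\rfloor$ eigenvalues of size $c_\epsilon\mu/u$ or more. By the Eckart–Young theorem, any matrix of rank at most $(1-2\epsilon)n$ has squared Frobenius distance at least $c_\epsilon'/n$ from $\hat X$. By (18), $X^\star$ is not such a matrix.

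*5) Upper bound on the rank.* Suppose that $\operatorname{rank}X^\star\ge(1+3\epsilon)n$. The range of $X^\star$ then contains a subspace of dimension at least $\epsilon n$ orthogonal to the first $\lceil(1+\epsilon)n\rceil$ eigenvectors of $D$. Let $X'$ be the projector onto this subspace, normalized to trace one. Then

$$\|X'\|\le\frac1{\epsilon n},\qquad d':=\operatorname{tr}(X'D)\ge(1+c_\epsilon)\mu.$$

By (13), $\mathcal E(X')\le C_\epsilon d'$. Put $X_t=(1-t)X^\star+tX'$. This matrix is feasible for small negative $t$ as well, so the derivative of $\tilde J(X_t)$ vanishes at $t=0$.

We bound the Taylor remainder $R_k(t)$ of device $k$ for $0\le t\le\frac12$. Write $g=g_k(X^\star)$ and $g'=g_k(X')$. For $s\ge0$,

$$\tilde\psi_k''(s)\le\frac{Cw_k}{(1+s)^2},\qquad B_k(s)\ge cw_k\min\{(s-\bar g)^2,1\}.$$

The gain stays above $g/2$ along the segment. If $g'\le2$, it follows that

$$R_k(t)\le Cw_kt^2\frac{(g'-g)^2}{(1+g)^2}\le Ct^2\big(B_k(g)+B_k(g')\big).$$

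If $g'>2$, convexity gives $R_k(t)\le tR_k(1)\le Ctg'$. Averaging over $k$ and using (10) and (13), we obtain

$$\mathcal E(X_t)-\mathcal E(X^\star)\le C_\epsilon t^2d'+o(td').$$

Choose $t=t_0\mu/d'\le t_0$, with $t_0$ a small constant. The right side is then at most $(C_\epsilon t_0^2+o(1))\mu$.

On the other hand, (17), (18) and (2) give

$$\mathcal E(X_t)-\mathcal E(X^\star)\ge t(d'-\mu)-o(\mu)\ge\Big(\frac{c_\epsilon t_0}{1+c_\epsilon}-o(1)\Big)\mu.$$

For sufficiently small $t_0$, the two bounds contradict each other. ∎

### F. Proof of Theorem 2

The first claim follows from Theorem 1. Assume $\theta\ge2+\epsilon$, so that $K\ge cL^3$. We construct a positive definite stationary point. In this proof, $\lesssim$ hides constants and powers of $\ell$.

*1) An approximate solution.* Define

$$A_k=h_kh_k^{\mathsf H}-\frac{\|h_k\|^2}LI,\qquad Z=\frac IL+\frac1{uK}\sum_ka_kA_k.$$

By (5), w.h.p. $\lambda_{\min}(Z)=(1-2/\theta+o(1))/L\ge c_\epsilon/L$. Except on an event of probability smaller than every power of $1/K$,

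$$\|H\|\le C\sqrt K,\quad\|h_k\|^2\le2L,\quad\|Z\|\le C/L,\quad|g_k(Z)-1|\lesssim L^{-1/2}\quad\text{for all }k.$$

For the last bound, the $k$-th summand of $Z$ contributes $O(L^2/K)$ to $g_k(Z)$. The rest of $Z$ is independent of $h_k$, with trace one and Frobenius norm $O(L^{-1/2})$, so Bernstein's inequality applies.

On traceless Hermitian matrices with the Frobenius inner product, the operator $\frac1K\sum_ku_k\langle A_k,\cdot\rangle A_k$ has mean $u\,\mathrm{Id}$. Truncate at $\|h_k\|^2\le2L$, so that $\|A_k\|_F^2\le4L^2$. The matrix Bernstein inequality bounds the deviation from the mean by $\lesssim L/\sqrt K\lesssim L^{-1/2}$, with an exceptional probability as above. Therefore the Hessian $\mathcal H_X$ of $\tilde J$ at a trace-one Hermitian matrix $X$ satisfies

$$\|\mathcal H_X-u\,\mathrm{Id}\|\lesssim L^{-1/2}+L\|X-Z\|\qquad\text{whenever }L\|X-Z\|=o(1).\tag{20}$$

*2) The residual.* The traceless gradient of $\tilde J$ at $Z$ is

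$$\mathcal R=\frac1K\sum_kv_kA_k-u\Big(Z-\frac IL\Big),\qquad v_k=\tilde\psi_k'(g_k(Z))+a_k.$$

Its law is invariant under unitary conjugation, so $\mathbb E\mathcal R=0$. Fix a unit vector $x$ and put $B=xx^{\mathsf H}-I/L$. The derivative of $x^{\mathsf H}\mathcal Rx$ in a direction $\dot H$ with $\|\dot H\|_F=1$ is

$$\frac2K\sum_kv_k\operatorname{Re}(\dot h_k^{\mathsf H}Bh_k)+\frac2K\sum_k\tilde\psi_k''(g_k(Z))\langle A_k,B\rangle\operatorname{Re}(\dot h_k^{\mathsf H}Zh_k)+\big\langle(\mathcal H_Z-u\,\mathrm{Id})B,\dot Z\big\rangle.$$

By the Cauchy–Schwarz inequality, each term is $\lesssim(LK)^{-1/2}$:

- For the first, $|v_k|\lesssim L^{-1/2}$ and $\|HB\|_F\le C\sqrt K$.
- For the second, $\|Zh_k\|\le CL^{-1/2}$ and $\sum_ku_k\langle A_k,B\rangle^2\le CK$.
- For the third, use (20) and $\|\dot Z\|_F\le CK^{-1/2}$.

On the exceptional event, the derivative is bounded by a polynomial in $K$ and $\|H\|$, so its contribution to expectations is negligible.

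The Maurey–Pisier inequality [16, Theorem 2.2] states that a locally Lipschitz map $F$ from a Gaussian space to a finite-dimensional normed space satisfies $\mathbb E\|F(H)-\mathbb EF\|\le\frac\pi2\mathbb E\|F'(H)H'\|$, where $H'$ is an independent copy of $H$. Apply it to $\mathcal R$, and bound the operator norm by a net of $9^{2L}$ unit vectors $x$. This gives

$$\mathbb E\|\mathcal R\|\lesssim\sqrt L\,(LK)^{-1/2}\lesssim L^{-3/2}.$$

Hence $\|\mathcal R\|\lesssim L^{-3/2}$ and $\|\mathcal R\|_F\lesssim L^{-1}$ w.h.p.

*3) A Newton step.* Put $Z_1=Z-\mathcal R/u$. By (20), the traceless gradient at $Z_1$ has Frobenius norm $\lesssim L^{-1/2}\|\mathcal R\|_F\lesssim L^{-3/2}$.

Consider the trace-one matrices within Frobenius distance $L^{-5/4}$ of $Z_1$. They are all positive definite, and the Hessian there is at least $u/2$. The objective on the boundary of this ball therefore exceeds its value at the center, so the ball contains a strict local minimizer. By convexity, this is the unique minimizer of $\tilde J$ on $\mathcal X$. By Step 2 of Appendix E, it is the unique minimizer of (P1). ∎

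### G. Proof of Corollary 2

We have $J^\star-J_0=O(1/n)=o(1/r)$. A covariance of rank at most $r$ has $\|X\|_F^2\ge1/r$, so (12) with $m=r$ gives the lower bound.

For the upper bound we use Gaussian randomization, as in multicasting [17]. Draw independent vectors $z_1,\dots,z_r\sim\mathcal{CN}(0,X^\star)$, and set

$$\chi=\frac1r\sum_i\|z_i\|^2,\qquad X=\frac1{r\chi}\sum_iz_iz_i^{\mathsf H}.$$

With $g_k^\star=g_k(X^\star)$, we have $g_k(X)=g_k^\star\chi_k/\chi$, where $\chi_k$ is a Gamma variable of mean $1$ and variance $1/r$. The variable $\chi$ has mean $1$ and variance $\|X^\star\|_F^2/r=o(1/r)$. With probability $1-o(1)$, $\chi$ and all the $\chi_k$ equal $1+o(1)$.

The range of $X$ lies in that of $X^\star$, so the linear term of $J(X)-J^\star$ vanishes. On the event above, (19) gives

$$J(X)-J^\star=\frac{1+o(1)}{2K}\sum_k(g_k^\star)^2\psi_k''(g_k^\star)(\chi_k-\chi)^2.$$

The functions $g^2\psi_k''(g)/w_k$ are uniformly bounded and Lipschitz on $[1-\tau/4,\infty)$, and $\frac1K\sum_kB_k(g_k^\star)=o(1)$. Hence the coefficients $(g_k^\star)^2\psi_k''(g_k^\star)$ have average $u+o(1)$. Since $\mathbb E(\chi_k-\chi)^2=(1+o(1))/r$, some realization attains the stated bound. ∎

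### H. Proof of Proposition 2

Let $S=\sum_kt_kh_kh_k^{\mathsf H}$. We use the following result of El Karoui and Onatski, as stated in [18, Corollary 1.5]. Suppose that $K\asymp L$, that the $t_k$ are bounded above and away from zero, and that the root $b\in(0,1/\max_kt_k)$ of

$$\sum_k\Big(\frac{bt_k}{1-bt_k}\Big)^2=L$$

satisfies $b\max_kt_k\le1-c$. Then w.h.p. $\lambda_{\max}(S)=L/b+\sum_kt_k/(1-bt_k)+o(K)$.

Here $t_k/(1-t_k)=s_k-1$, so $b=1$. Thus $\lambda_{\max}(S)=\Lambda+o(K)$, where

$$\Lambda=L+\sum_k(s_k-1)=\sum_kt_ks_k^2.$$

Since $\sum_kt_kg_k(X)=\operatorname{tr}(XS)$, part 2 follows.

For part 1, fix a small $\delta>0$ and put $z=\Lambda+\delta K$. Define

$$G=(zI-S)^{-1},\qquad X=G^2/\operatorname{tr}G^2.$$

Let $G_k$ be the same resolvent with device $k$ omitted. W.h.p. $z^{-1}I\preceq G_k\preceq G\preceq2(\delta K)^{-1}I$. Put $y=\operatorname{tr}G$. Interlacing and concentration of quadratic forms give, uniformly in $k$,

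$$y_k:=h_k^{\mathsf H}G_kh_k=y+o(1),\qquad h_k^{\mathsf H}G_k^2h_k=(1+o(1))\operatorname{tr}G^2.$$

By the Sherman–Morrison formula, $t_ky_k<1$ and $Gh_k=G_kh_k/(1-t_ky_k)$. Hence $g_k(X)=(1+o(1))(1-t_ky_k)^{-2}$. It remains to show that $y$ is close to one.

Taking the trace of $(zI-S)G=I$ gives

$$zy=L+\sum_k\frac{t_ky_k}{1-t_ky_k}.$$

On $[0,1/t_k)$, the $k$-th summand has second derivative at least $2t_k^2$. It is therefore at least $(s_k-1)+t_ks_k^2(y_k-1)+t_k^2(y_k-1)^2$. Summing gives

$$zy\ge\Lambda y+cK(y-1)^2-o(K).$$

Thus $\delta y\ge c(y-1)^2-o(1)$, and so $|y-1|\le C\sqrt\delta$. It follows that $g_k(X)=(1+O(\sqrt\delta))s_k^2$ for all $k$. Choosing $\delta$ small proves part 1. ∎
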